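\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Mean-Payoff Optimization with Non-Localized Parametric Alarms: An Approximation Scheme and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Continuous-time Markov chains with alarms (ACTMCs) contain non-exponential events whose distributions may depend on parameters. Baier et al.\ showed that near-optimal parameters for the mean-payoff are computable if the model is strongly connected and every alarm is localized, i.e., set in a single state. We remove both restrictions and bound the running time. We consider non-negative costs and Dirac, uniform, exponential, Erlang and Weibull alarms, with bounded integer shapes and parameters in compact positive intervals. Parameters that are optimal up to a factor $1+\eps$ are computed in time $p\cdot((1+\Lambda)p/\sqrt{\eps})^k$. Here $p$ is polynomial in the binary size of the model and in $\log(1/\eps)$, $k$ is the number of non-localized alarms, and $\Lambda$ measures the range of their deterministic delays. In particular, the localized problem is solvable in polynomial time for these distributions. For every fixed $k\ge1$, neither the exponent of $\Lambda$ nor that of $1/\eps$ can be lowered unless the strong exponential time hypothesis fails.
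\end{abstract}

\section{Introduction}

The long-run cost per time unit, or \emph{mean-payoff}, of a stochastic system often depends on timeouts and similar delays chosen by its designer. Baier, Dubslaff, Koren\v{c}iak, Ku\v{c}era and \v{R}eh\'ak~\cite{B17} formalized this choice by \emph{parametric ACTMCs}. Their main theorem says that a symbolic policy iteration finds parameters that are optimal up to an additive error, under four assumptions on the distributions. It requires a strongly connected model with \emph{localized} alarms, and it gives no bound on the running time. Localization makes each parameter the action of one state in a semi-Markov decision process. It fails as soon as the same timeout is started in two states, and \cite{B17} leaves this case for further work.

\smallskip\noindent\textbf{Motivating example.}
A device has two modes, each with an idle and a busy state that alternate at rate~$1$. After $d_i$ time units of uninterrupted idleness in mode $i$, the device moves to the idle state of the other mode. Mode~1 costs one unit per time unit and mode~2 is free. A stay in mode $i$ lasts $2(\ee^{d_i}-1)$ on average, so the mean-payoff is
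\[
(\ee^{d_1}-1)/(\ee^{d_1}+\ee^{d_2}-2).
\]
For long timeouts this is close to $1/(1+\ee^{d_2-d_1})$. The switching probabilities $\ee^{-d_i}$ are doubly exponentially small in the binary length of $d_i$, yet they determine the answer. They can be neither rounded to zero nor approximated by short fractions with small relative error. The algorithm of~\cite{B17} writes down a positive rational lower bound on them, and so takes exponential time even here. If both modes must use the same timeout, the model is outside its scope. We therefore ask:
\begin{quote}
\emph{How fast can alarm parameters be synthesized when events are very rare and some alarms are set in several states?}
\end{quote}

\noindent\textbf{Contribution.}
For the distributions of Section~\ref{s:par}, we achieve \emph{relative} error $\eps$ in time
\begin{equation}\label{e:time}
p\cdot\big((1+\Lambda)\,p/\sqrt\eps\,\big)^k,\qquad p=\poly\big(\|\calN\|+\log(1/\eps)\big).
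\end{equation}
Here $\|\calN\|$ is the size of the model with all numbers in binary, and $k$ counts only the non-localized alarms. The number $\Lambda$ is the exit rate times the largest range of the deterministic part of such an alarm. No connectivity is assumed.
\begin{itemize}
\item For $k=0$ the time is polynomial, also for the additive error of~\cite{B17}.
\item For fixed $k$ and polynomially bounded $\Lambda$ we obtain a fully polynomial approximation scheme, with any number of localized alarms. If the non-localized alarms are exponential, Erlang, Weibull or uniform on $[0,d]$, then $\Lambda=0$.
\item For every fixed $k\geq 1$, the exponents $k$ of $\Lambda$ and $k/2$ of $1/\eps$ are each optimal under the strong exponential time hypothesis (SETH). If $\Lambda$ is unrestricted, one non-localized timeout makes approximation within a constant error NP-hard.
\end{itemize}
We first find the order of magnitude of the largest possible flow along each transition. To do so, we take a high root of all weights and then square them back step by step. These magnitudes turn the localized problem into a well-scaled convex one. The non-localized parameters are then searched on an adaptive grid whose error is quadratic in its mesh. The results are theoretical, and we report no experiments.

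\smallskip\noindent\textbf{Related work.}
The closest results are \cite{B17} and its journal version~\cite{B19}, which also treats Erlang alarms. We use their regenerative reduction and their minimization by root isolation, which goes back to~\cite{KKR}. For Dirac alarms and total cost, Br\'azdil et al.~\cite{Br} give an exponential algorithm. They also treat bounded timeouts shared by several states, with a doubly exponential algorithm and an NP-hardness result in which the number of shared timeouts is unrestricted. We know of no earlier polynomial bound for the mean-payoff problem.

Frederiksen and Miltersen~\cite{FM} evaluate Markov chains with doubly exponentially small probabilities in floating point. Asadi et al.~\cite{ACIT} approximate, in polynomial time, the values of stochastic games with such a small stopping probability. They build on a recently announced strongly polynomial algorithm for linear programming. These works concern finite action sets, for which we make no claim of novelty. Our actions form a continuum, have transcendental effects, and may be coupled across states.

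We borrow several techniques. The ellipsoid method is applied to implicit action sets in~\cite{FABG} and to an infeasible dual in~\cite{PR}. Algorithm~\ref{a:scale} combines the ideas of bit scaling~\cite{Ga} and of lifting in energy games~\cite{BCD}. Reading bits with the tent map is folklore, and its relation to the square function appears in~\cite{Ya}.

\section{Preliminaries}

We write $\log$ for the binary logarithm. A \emph{floating-point number} is $x2^y$, with $x$ rational and $y$ an integer, both in binary. We take $\eps\in(0,1)$ to be given with $O(1+\log(1/\eps))$ bits.

\subsection{Continuous-time Markov chains with alarms}
An ACTMC has a finite state set $S$, an initial state $s_0$, a rate $\lambda>0$, a stochastic matrix $P$ and a finite set of alarms. Alarm $a$ is enabled in $S_a\subseteq S$, and these sets are disjoint. It has a distribution $P_a(s,\cdot)$ for each $s\in S_a$ and a positive random ringing time with finite mean. States outside all $S_a$ are \emph{off states}.

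\emph{Delay transitions} occur at rate $\lambda$ and follow $P$. Alarm $a$ is \emph{set}, with a fresh ringing time, when the run starts in $S_a$, enters $S_a$ from outside, or takes an alarm transition into $S_a$. If the run stays in $S_a$ until this time has elapsed, an \emph{alarm transition} occurs and follows $P_a$. An alarm is \emph{localized} if it can be set in at most one state. In a strongly connected model the initial state does not affect the mean-payoff, and we choose it so that it creates no additional setting state. The definition then agrees with~\cite{B17}.

States have cost rates $\mathcal R(s)\ge0$. Delay and alarm transitions have costs $\mathcal I(s,s')\ge0$ and $\mathcal I_A(s,s')\ge0$. The mean-payoff of a run is the upper limit of the accumulated cost divided by the elapsed time.

\subsection{Parametric ACTMCs}\label{s:par}
In a parametric ACTMC $\calN$, the ringing time of $a$ depends on a parameter $d\in[\ell_a,u_a]$, where $\ell_a>0$. All data are rational. A \emph{parameter function} $\dd$ selects one parameter per alarm. Its expected mean-payoff is $\val(\dd)$, and $\val^*=\inf_\dd\val(\dd)$.

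We call an alarm \emph{standard} if its ringing time is
\[
\alpha_a(d)+\beta_a(d)X_a .
\]
Here $\alpha_a,\beta_a$ are affine functions with non-negative rational coefficients, not both zero. The variable $X_a$ is uniform on $[0,1]$, or it is Erlang or Weibull with scale $1$ and an integer shape bounded by a fixed constant. This includes Dirac and exponential alarms, and uniform alarms on $[0,d]$, $[c,c+d]$ and $[d,d+c]$. For standard alarms we put
\begin{equation}\label{e:Lambda}
\Lambda=\max\big\{\lambda\,(\alpha_a(u_a)-\alpha_a(\ell_a)) : a\text{ is not localized}\big\},\qquad\max\emptyset=0 .
\end{equation}

\subsection{Networks}
A \emph{network} is a strongly connected directed multigraph $(V,E)$ with $n$ vertices and $m$ arcs. It has disjoint non-empty sets $E_{\mathrm c}$ of \emph{cost loops} and $E_{\mathrm t}$ of \emph{time loops}, whose union is $L$. The arcs with tail $v$ form the set $E_v$. For positive weights $q=(q_e)_{e\in E}$, let $f(q)$ be the unique circulation of the form $f_e=x_vq_e$ ($e\in E_v$) with $\sum_{l\in L}f_l=1$. The \emph{ratio} $r(q)$ is its total on $E_{\mathrm c}$ divided by its total on $E_{\mathrm t}$. If $q$ is itself a circulation, $f(q)$ is a multiple of $q$.

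By the Markov chain tree theorem~\cite[Chapter~6]{FW},
\begin{equation}\label{e:tree}
f_e(q)=\frac{N_e(q)}{\sum_{l\in L}N_l(q)},\qquad N_e(q)=q_e\sum_T\prod_{e'\in T}q_{e'},
\end{equation}
where $T$ ranges over the spanning trees directed towards the tail of $e$. Parts (a) and (d) of the next lemma are well known~\cite{OC,GTH,FM}.

\begin{lemma}\label{l:tree}
\begin{itemize}
\item[(a)] Changing each weight by a factor in $[1/\chi,\chi]$ changes $f_e$ and $r$ by factors in $[\chi^{-2n},\chi^{2n}]$.
\item[(b)] The entrywise square $q^2$ satisfies $m^{-n}\le f_e(q^2)/f_e(q)^2\le m^n$.
\item[(c)] Let the restriction of $q$ to $E_v$ be a non-negative combination of finitely many positive vectors. Then $f_e(q)$ lies between the least and the greatest value obtained by putting one of these vectors in its place. The same holds for $r(q)$.
\item[(d)] Suppose the weights have floating-point approximations of relative error $2^{-b}$ computable in time polynomial in the input size and $b$. Then so does $r(q)$.
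\end{itemize}
\end{lemma}
\begin{proof}
The numerator and denominator in \eqref{e:tree} are sums of at most $m^n$ monomials, each with exactly one factor from every $E_v$. This gives (a). It gives (b) because $(\sum a_i)^2/N\le\sum a_i^2\le(\sum a_i)^2$ for $N$ positive numbers. It gives (c) because a quotient of sums lies between the extreme quotients of corresponding terms.

For (d), state elimination~\cite{GTH} computes $r$ with $O(m+n^3)$ additions, multiplications and divisions of positive numbers. Apart from its own rounding error, each operation at most doubles the largest logarithmic error. It lengthens the exponents by $O(1)$ bits. Hence polynomially many bits suffice.\qed
\end{proof}

\section{Synthesizing near-optimal parameter functions}

We study the following problem.

\smallskip\noindent
\makebox[4em][l]{\textit{Input:}}A parametric ACTMC $\calN$ with costs, and $\eps\in(0,1)$.\\
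\makebox[4em][l]{\textit{Output:}}A rational $\dd$ with $\val(\dd)\le(1+\eps)\val^*$, and a floating-point\\
\hspace*{4em}number within a factor $1+\eps$ of $\val(\dd)$.

\subsection{The networks of a parametric ACTMC}\label{s:red}
As in~\cite{B17}, a run \emph{regenerates} whenever it sets an alarm or enters an off state. Consider a regeneration in $s$, and let $d$ be the parameter of the alarm set there, if any. Let $\Pi_s(d)(s')$ be the probability that the next regeneration is in $s'$. Let $\Theta_s(d)$ and $C_s(d)$ be the expected time and cost until then. We call these the \emph{effect functions}. They are rational constants for off states.

Every finite path of the ACTMC has positive probability for all parameters. So each effect function is either identically zero or everywhere positive, and the graph of $\Pi$ does not depend on $\dd$. We keep only its part reachable from $s_0$.

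Each bottom strongly connected component $B$ of this graph gives a network. Its arcs have weights $\Pi_s(d)(s')$, its time loops have weights $\Theta_s(d)$, and its cost loops have the non-zero weights $C_s(d)$. Let $g_B$ be its ratio, with $g_B=0$ if there is no cost loop. The renewal-reward theorem gives
\begin{equation}\label{e:val}
\val(\dd)=\sum\nolimits_B\Pr\nolimits^{\dd}(\text{reach }B)\cdot g_B(\dd).
\end{equation}
We assume that some $g_B$ is positive, since otherwise $\val\equiv0$.

If $s_0$ is transient, we also form the \emph{entry network}. It consists of the transient states, with their arcs, and one vertex for each $B$, which receives the arcs into $B$. This vertex has an arc of weight $1$ to $s_0$, a time loop of weight $1$, and a cost loop of weight $g_B$ if $g_B>0$. There are no other time or cost loops. As $x_B$ is proportional to the probability of reaching $B$, the ratio of the entry network is~\eqref{e:val}.

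We call $q\colon D\to\mathbb R_{>0}$ \emph{tame of size $K$} if it is given as $q=2^w\varphi$, with $w$ affine and $\varphi$ continuous, under the following two assumptions.
\begin{enumerate}
\item The interval $D$ is compact, its endpoints and the coefficients of $w$ are rationals of length at most $K$, and $2^{-K}\le\varphi\le2^K$.
\item Given $b$, one can compute in time $\poly(K,b)$ a subdivision of $D$ into closed rational intervals and, on each, a rational polynomial within $2^{-b}$ of $\varphi$.
\end{enumerate}
Positive floating-point constants are tame. At rational points, tame functions can be evaluated as Lemma~\ref{l:tree}(d) requires.

\subsection{An algorithm for localized alarms}
In a \emph{tame network}, each vertex $v$ chooses its own parameter $d_v\in D_v$. Each $e\in E_v$ has a tame weight $q_e(d_v)=2^{w_e(d_v)}\varphi_e(d_v)$ of size $K$. We write $f(\dd)$ and $r(\dd)$ for the resulting flow and ratio, and put $r^*=\min_\dd r(\dd)$.

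\begin{proposition}\label{p:net}
Given a tame network and $\delta\in(0,1)$, a rational $\dd$ with $r(\dd)\le\ee^\delta r^*$ is computable in time $\poly(m,K,\log(1/\delta))$.
\end{proposition}

The proof is in Appendix~\ref{a:net}. Its first step is Algorithm~\ref{a:scale}, which estimates $\log\max_\dd f_e(\dd)$ for all arcs. Let $c=\lceil\log m\rceil+1$, let $W\ge1$ be an integer of length $O(K)$ bounding all $|w_e|$, and let $w^j_e=w_e/2^j$. Given an integer vector $z$, an arc $e\in E_v$ is \emph{$j$-reducible} if one of the following holds:
\begin{itemize}
\item[(R1)] $e\in L$ and $z_e>0$;
\item[(R2)] $e$ lies on no directed cycle all of whose arcs $e'$ satisfy $z_{e'}>z_e-c$;
\item[(R3)] $\max_{d\in D_v}\big(w^j_e(d)+\min_{e'\in E_v}(z_{e'}-w^j_{e'}(d))\big)\le z_e-1$.
\end{itemize}
Condition (R2) is a reachability test, and (R3) is a linear program.

\begin{algorithm}[ht]
\DontPrintSemicolon
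$z_e:=2nc$ for all $e\in E$\;
\For{$j=\lceil\log W\rceil,\dots,1,0$}{
 \lWhile{some arc $e$ is $j$-reducible}{$z_e:=z_e-1$}
 \lIf{$j>0$}{$z_e:=2z_e+nc$ for all $e\in E$}
}
$z_e:=z_e+2nK$ for all $e\in E$, and then $z_l:=\min\{z_l,0\}$ for all $l\in L$\;
\Return $z$
\caption{Flow magnitudes by repeated squaring}\label{a:scale}
\end{algorithm}

If all alarms are localized, each parameter affects at most one vertex. We apply Proposition~\ref{p:net} to each $B$ and evaluate the resulting $g_B$ within a factor $\ee^\delta$. We then apply it to the entry network, if there is one, with these constants. Call this procedure $\textsc{Local}(\delta)$. By~\eqref{e:val}, it loses a factor $\ee^\delta$ in each of the two optimizations and $\ee^{2\delta}$ in the evaluation. So it returns $\dd$ with $\val(\dd)\le\ee^{4\delta}\val^*$. By Lemma~\ref{l:tree}(d), it can also return an estimate within a factor $\ee^{2\delta}$ of $\val(\dd)$.

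\subsection{An algorithm for arbitrary alarms}\label{s:gen}
Fix a rational $\kappa$ with $\sqrt\eps/(20|S|)\le\kappa\le\sqrt\eps/(10|S|)$. For a non-localized alarm $a$, consider all non-zero effect functions $2^w\varphi$ of the states that set $a$. Using Assumptions 1 and~2, divide $[\ell_a,u_a]$ into polynomially many closed \emph{pieces}, on each of which every $\varphi$ has a polynomial approximation $\tilde\varphi$ with $|\ln(\tilde\varphi/\varphi)|\le\kappa^2$. Bisect the pieces recursively until, throughout each resulting \emph{cell} $J$ and for all these functions,
\begin{equation}\label{e:cell}
|J|\,|w'|\le\kappa/2,\qquad |J|\,|(\ln\tilde\varphi)'|\le\kappa/2,\qquad |J|^2\,|(\ln\tilde\varphi)''|\le\kappa^2 .
\end{equation}
These are univariate polynomial inequalities, so they can be checked in polynomial time. The grid $\Gamma_a$ consists of the endpoints of the cells.

\begin{algorithm}[ht]
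\DontPrintSemicolon
compute the grids of the non-localized alarms $a_1,\dots,a_k$\;
\ForEach{$(d_1,\dots,d_k)\in\Gamma_{a_1}\times\dots\times\Gamma_{a_k}$}{
 restrict the parameter of every state that sets $a_i$ to the point $d_i$\;
 run $\textsc{Local}(\eps/50)$\;
}
\Return the parameter function with the least estimate, and this estimate
\caption{Parameter synthesis}\label{a:main}
\end{algorithm}

\begin{theorem}[Correctness and complexity of Algorithm~\ref{a:main}]\label{t:main}
Let $\calN$ have $k$ non-localized alarms, and let its non-zero effect functions be tame of size $\poly(\|\calN\|)$. Suppose that the exponents $w$ belonging to non-localized alarms vary by at most $2\Lambda$ over their intervals. Then Algorithm~\ref{a:main} solves the synthesis problem in time~\eqref{e:time}.
\end{theorem}

\begin{theorem}\label{t:dist}
If all alarms are standard, the hypotheses of Theorem~\ref{t:main} hold with $\Lambda$ as in~\eqref{e:Lambda}, and the exponents $w$ are computable in polynomial time.
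\end{theorem}

The proofs are in Appendices~\ref{a:mainproof} and~\ref{a:dist}.

\begin{corollary}
If all alarms are standard and localized, a parameter function with $\val(\dd)\le\val^*+\eps$ is computable in time $\poly(\|\calN\|+\log(1/\eps))$.
\end{corollary}
\begin{proof}
Let $\bar c$ bound all cost rates and transition costs. Then $C_s/\Theta_s\le\bar c\,(1+\lambda+1/\Theta_s)$. Also $\Theta_s$ is at least the expected time to the first transition, which is at least $2^{-\poly(\|\calN\|)}$. So $\val^*\le2^{\poly(\|\calN\|)}$, and a relative error $\eps2^{-\poly(\|\calN\|)}$ suffices.\qed
\end{proof}

\section{Lower bounds}

SETH~\cite{IP} implies that, for every $\eta>0$, satisfiability of CNF formulas with $N$ variables cannot be decided in time $2^{(1-\eta)N}$ times a polynomial in the formula length. For fixed $k$, the bound \eqref{e:time} is $(1+\Lambda)^k\eps^{-k/2}$ times a polynomial. Under SETH, neither exponent can be lowered.

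\begin{theorem}\label{t:low}
Fix $k\ge1$ and $\eta\in(0,1/2)$. Consider strongly connected parametric ACTMCs with at most $k$ non-localized alarms.
\begin{itemize}
\item[(a)] If all alarms are Dirac, distinguishing $\val^*\le1/4$ from $\val^*\ge3/4$ is NP-hard. Under SETH, it is impossible in time $(1+\Lambda)^{k-\eta}\,\poly(\|\calN\|)$.
\item[(b)] If all alarms are exponential, so that $\Lambda=0$, approximating $\val^*$ within a factor $1+\eps$ is NP-hard for $\eps$ in binary. Under SETH, it is impossible in time $\eps^{-k/2+\eta}\,\poly(\|\calN\|+\log(1/\eps))$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:low}. Each non-localized parameter stores a $k$-th of a truth assignment, and localized alarms decode it.

\begin{thebibliography}{99}
\bibitem{ACIT} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, P.~Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
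\bibitem{B17} C.~Baier, C.~Dubslaff, \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, V.~\v{R}eh\'ak. Mean-payoff optimization in continuous-time Markov chains with parametric alarms. QEST 2017. arXiv:1706.06486.
\bibitem{B19} Journal version of \cite{B17}. ACM Trans. Model. Comput. Simul. 29(4), 2019.
\bibitem{Br} T.~Br\'azdil, \v{L}.~Koren\v{c}iak, J.~Kr\v{c}\'al, P.~Novotn\'y, V.~\v{R}eh\'ak. Optimizing performance of continuous-time stochastic systems using timeout synthesis. QEST 2015.
\bibitem{BCD} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, J.-F.~Raskin. Faster algorithms for mean-payoff games. Formal Methods Syst. Des. 38, 2011.
\bibitem{FABG} O.~Fercoq, M.~Akian, M.~Bouhtou, S.~Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348, 2010.
\bibitem{FM} S.~Frederiksen, P.~B.~Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. ISAAC 2013.
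\bibitem{FW} M.~Freidlin, A.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{Ga} H.~Gabow. Scaling algorithms for network problems. J. Comput. Syst. Sci. 31, 1985.
\bibitem{GTH} W.~Grassmann, M.~Taksar, D.~Heyman. Regenerative analysis and steady state distributions for Markov chains. Oper. Res. 33, 1985.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IP} R.~Impagliazzo, R.~Paturi. On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62, 2001.
\bibitem{KS} R.~Kellogg, A.~Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. Linear Algebra Appl. 20, 1978.
\bibitem{KKR} \v{L}.~Koren\v{c}iak, A.~Ku\v{c}era, V.~\v{R}eh\'ak. Efficient timeout synthesis in fixed-delay CTMC using policy iteration. MASCOTS 2016.
\bibitem{OC} C.~O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65, 1993.
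\bibitem{PR} C.~Papadimitriou, T.~Roughgarden. Computing correlated equilibria in multi-player games. J. ACM 55, 2008.
\bibitem{VL} C.~Van Loan. The sensitivity of the matrix exponential. SIAM J. Numer. Anal. 14, 1977.
\bibitem{VL2} C.~Van Loan. Computing integrals involving the matrix exponential. IEEE Trans. Autom. Control 23, 1978.
\bibitem{Ya} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{p:net}}\label{a:net}

\subsection{Flow magnitudes}
Let $\mu_e=\max_\dd f_e(\dd)$ and $K_1=7nc+4nK$.

\begin{lemma}\label{l:scale}
Algorithm~\ref{a:scale} runs in polynomial time. Its output satisfies $2^{z_e-K_1}\le\mu_e\le2^{z_e}$ for all $e\in E$, and $z_l\le0$ for all $l\in L$.
\end{lemma}
\begin{proof}
Let $\mu^j_e$ be the maximum of $f_e$ over all parameters when the weights are $2^{w^j}$. We show that $\mu^j\le2^z$ holds entrywise throughout phase $j$.

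\emph{Decrements preserve the bound.} Let $f$ be the flow for some parameters, and suppose $f\le2^z$. The case (R1) is clear, since $f_l\le1$ on $L$.

In case (R2), let $U$ be the set of vertices reachable from the head of $e$ along arcs with $z_{e'}>z_e-c$. Then $e$ enters $U$, and all arcs leaving $U$ have $z_{e'}\le z_e-c$. Hence $f_e\le m2^{z_e-c}\le2^{z_e-1}$.

In case (R3), we have $f_{e'}=x_v2^{w^j_{e'}(d_v)}$ on $E_v$. So $\log x_v\le\min_{e'\in E_v}(z_{e'}-w^j_{e'}(d_v))$, and again $f_e\le2^{z_e-1}$.

\emph{At the end of a phase the bound is nearly attained.} Suppose that no arc is $j$-reducible. We claim that
\begin{equation}\label{e:tight}
\mu^j_e\ge2^{z_e-7nc}\qquad\text{for all }e.
\end{equation}
For each $e$, send $2^{z_e}$ units around a simple cycle witnessing the failure of (R2). The sum is a circulation $g$ with $2^{z_e}\le g_e\le m2^{z_e+c}\le2^{z_e+2c-1}$. As (R1) fails, the total of $g$ on $L$ is at most $2^{3c}$. Hence $f_e(g)\ge2^{z_e-3c}$.

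As (R3) fails, each $e\in E_v$ has a parameter $d\in D_v$ and a multiple of the vector $(2^{w^j_{e'}(d)})_{e'\in E_v}$ that is at most $2^z$ on $E_v$ and exceeds $2^{z_e-1}$ at $e$. Add these multiples at each vertex. This gives weights $\bar q$ with $2^{z_e-1}\le\bar q_e\le m2^{z_e}$, which are within a factor $2^{2c}$ of $g$. By Lemma~\ref{l:tree}(a), $f_e(\bar q)\ge2^{z_e-3c-4nc}$. By Lemma~\ref{l:tree}(c), applied to one vertex after another, $f_e(\bar q)\le\mu^j_e$. This proves~\eqref{e:tight}.

\emph{Phases are short.} In the first phase all weights lie in $[1/2,2]$, so \eqref{e:tree} gives $2^{-2nc}\le\mu^j_e\le2^{2nc}$. At the end of phase $j>0$, Lemma~\ref{l:tree}(b) and \eqref{e:tight} give
\[
2^{2z_e-15nc}\le\mu^{j-1}_e\le2^{2z_e+nc}.
\]
So each phase starts with a valid bound and decrements each arc at most $16nc$ times. There are $O(K)$ phases, and all numbers have polynomial length. Finally, $\mu_e$ is within a factor $2^{2nK}$ of $\mu^0_e$ by Lemma~\ref{l:tree}(a), and $\mu_l\le1$ on $L$.\qed
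\end{proof}

\subsection{A threshold test}

\begin{lemma}\label{l:test}
In time $\poly(m,K,\log(1/\delta))$ one can either report correctly that $r^*>1$, or find a rational $\dd$ with $r(\dd)\le\ee^\delta$.
\end{lemma}
\begin{proof}
Compute $z$ by Lemma~\ref{l:scale}. Put $\theta=\delta/100$, $\gamma=\theta2^{-K_1}/m$ and $\eta=\theta\gamma/n$.

\emph{Step 1: rescaling.} For $d\in D_v$ and $e\in E_v$, let
\[
\omega_v(d)=\max_{e'\in E_v}(w_{e'}(d)-z_{e'}),\qquad \psi_e(d)=2^{w_e(d)-z_e-\omega_v(d)}\varphi_e(d).
\]
Then $\psi_e\le2^K$ and $\max_{e\in E_v}\psi_e(d)\ge2^{-K}$. Let $Y$ be the set of vectors $y$ with $y_e=\xi_v\psi_e(d_v)$ for $e\in E_v$, where $\xi_v\in[0,2^K]$ and $d_v\in D_v$. For every $\dd$, the vector $(2^{-z_e}f_e(\dd))_e$ lies in $Y$: on $E_v$ it is a multiple of $\psi(d_v)$ with entries at most $1$.

A linear function with coefficients of polynomial magnitude, computable to any precision, can be minimized over $Y$ up to $2^{-b}$ in time $\poly(m,K,b)$, with rational $\xi_v$ and $d_v$. Indeed, the problem separates over the vertices, and $\xi_v\in\{0,2^K\}$ suffices. The exponent in $\psi_e$ is non-positive and has at most $m$ affine pieces. Choose a sufficiently large polynomial $b'$. Where the exponent is below $-b'$, replace the power by $0$. Elsewhere use a Taylor polynomial of degree $O(b')$. By Assumption~2, it remains to minimize polynomially many univariate polynomials on intervals. This is done by approximating the roots of their derivatives and comparing with the endpoints.

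\emph{Step 2: a linear system.} Let $T$ be a spanning tree of the underlying undirected multigraph with maximal total $z$. For $\tau\in T$, let $U_\tau$ be the component of $T-\tau$ containing the tail of $\tau$. Every arc $e$ crossing this cut has $z_e\le z_\tau$. For $F\in\mathbb R^E$, let $\partial_\tau F$ be the net flow out of $U_\tau$. The indicators of the sets $U_\tau$ and of $V$ span $\mathbb R^V$. So $F$ is a circulation exactly if all $\partial_\tau F$ vanish.

With $F_e=2^{z_e}y_e$, consider the following system in $y$, for all $e\in E$ and $\tau\in T$:
\begin{equation}\label{e:sys}
y_e\ge\gamma,\qquad 2^{-z_\tau}\partial_\tau F=0,\qquad \sum_{l\in E_{\mathrm c}}F_l\le\tfrac12+\theta,\qquad \sum_{l\in E_{\mathrm t}}F_l\ge\tfrac12-\theta .
\end{equation}
All its coefficients lie in $[-1,1]$. If $r^*\le1$, it has a solution in the convex hull of $Y$, namely $F=(1-\theta)f(\dd^*)+\frac\theta m\sum_ef(\dd^e)$, where $\dd^*$ minimizes $r$ and $\dd^e$ maximizes $f_e$.

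\emph{Step 3: solving the system approximately.} Write \eqref{e:sys} as $N=O(m)$ inequalities $\Delta(y)\le0$. Put $\eta'=\eta/(5N)$ and $H=m4^K+2$. We use the central-cut ellipsoid method~\cite[Theorem~3.2.1]{GLS} in the following form. Suppose each of its queries $\pi\in\mathbb Q^N$ is answered by a linear inequality that $\pi$ violates. Then, after time polynomial in $N$, $\log(1/\nu)$ and the length of the answers, the points of $[0,1]^N$ satisfying all answers have volume less than $\nu$. We take $\nu=(\eta'/H)^N$.

Queries outside the cube are answered by a facet. For $\pi\in[0,1]^N$, Step~1 finds $y\in Y$ minimizing $\pi\cdot\Delta(y)$ up to $\eta'$. Compute a rational $\tilde\Delta$ with $\|\tilde\Delta-\Delta(y)\|_\infty\le\eta'$, and note that $\|\tilde\Delta\|_\infty\le H$. If $\tilde\Delta\le0$, go to Step~4 with this $y$. If $\pi\cdot\tilde\Delta>2N\eta'$, then $\pi\cdot\Delta>0$ on $Y$, and we report $r^*>1$ by Step~2. Otherwise we answer with the inequality $\pi'\cdot\tilde\Delta\ge3N\eta'$ in the variable $\pi'$.

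Suppose the method runs to its end. No probability vector $\pi$ satisfies $\pi\cdot\tilde\Delta\ge4N\eta'$ for all collected $\tilde\Delta$, since a subcube of side $\eta'/H$ with corner $\pi$ would then satisfy all answers. By the minimax theorem, some convex combination of the collected $\tilde\Delta$ is at most $4N\eta'$ in every coordinate. Linear programming finds one. The same combination $y$ of the collected points satisfies $\Delta(y)\le\eta$.

\emph{Step 4: extracting parameters.} Let $F_e=2^{z_e}y_e$. Obtain $F'$ by subtracting $\partial_\tau F$ from $F_\tau$ for each $\tau\in T$. Since $\tau$ is the only tree arc crossing its cut, $F'$ is a circulation. As $y_\tau\ge\gamma/2$, we have $|F'_\tau/F_\tau-1|\le2\theta/n$. So $F'$ is positive and within a factor $\ee^{3\theta/n}$ of $F$. Loops are unchanged, and Lemma~\ref{l:tree}(a) gives
\[
r(F)\le\ee^{6\theta}r(F')\le\ee^{6\theta}\,\frac{1/2+2\theta}{1/2-2\theta}\le\ee^{15\theta}.
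\]
On each $E_v$, the vector $F$ is a known non-negative combination of polynomially many vectors $(q_e(d))_{e\in E_v}$ with rational $d$. Process the vertices in turn. Substitute each of these vectors, evaluate $r$ within a factor $\ee^{\theta/n}$ by Lemma~\ref{l:tree}(d), and keep the best. By Lemma~\ref{l:tree}(c), each vertex loses at most a factor $\ee^{2\theta/n}$. We end with $r(\dd)\le\ee^{17\theta}\le\ee^\delta$.\qed
\end{proof}

To prove Proposition~\ref{p:net}, note that $|\log r|\le2n(W+K)+nc$ by~\eqref{e:tree}. Subtracting a rational $t$ from the exponents of all cost loops divides $r$ by $2^t$. Bisection with Lemma~\ref{l:test}, at precision $\delta/2$, therefore maintains $t^-<t^+$ and $\dd$ with $r^*\ge2^{t^-}$ and $r(\dd)\le\ee^{\delta/2}2^{t^+}$. After polynomially many steps $t^+-t^-\le\delta/2$, and then $r(\dd)\le\ee^\delta r^*$.\qed

\section{Proof of Theorem~\ref{t:main}}\label{a:mainproof}

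\noindent\textbf{Size of the grids.}
The first condition in \eqref{e:cell} causes $O(\Lambda/\kappa)$ bisections per function, because $|w'|(u_a-\ell_a)\le2\Lambda$. Let $\tilde\varphi$ have degree $N$ and complex roots $\zeta_i$. Then
\[
(\ln\tilde\varphi)'(d)=\sum\nolimits_i(d-\zeta_i)^{-1},\qquad(\ln\tilde\varphi)''(d)=-\sum\nolimits_i(d-\zeta_i)^{-2}.
\]
So the other two conditions can fail only if $J$ is within distance $2N|J|/\kappa$ of a root. For each piece, root and depth of bisection, there are $O(N/\kappa)$ such intervals. The depth is polynomial: on its piece $\tilde\varphi\ge2^{-K-1}$, while its coefficients, $w'$ and the endpoints have polynomial length. Hence $\Gamma_a$ is computed in time $(1+\Lambda)p/\sqrt\eps$ for a suitable polynomial $p$, and its points have polynomial length. Each call of \textsc{Local} takes polynomial time, which gives~\eqref{e:time}.

\smallskip\noindent\textbf{Error.}
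Write $n=|S|$. By \eqref{e:tree} and \eqref{e:val}, $\val$ is a quotient of two polynomials in the effect functions, with non-negative coefficients and degree at most $2n$. In particular, it is continuous and has a minimizer $\dd^*$.

Fix the localized parameters as in $\dd^*$, and take a product of pieces that contains the remaining coordinates of $\dd^*$. On this box, define $\widetilde\val$ by the same quotient, with $2^w\tilde\varphi$ in place of the effect functions of the non-localized alarms. Then $|\ln(\widetilde\val/\val)|\le4n\kappa^2$.

Let $\dd^0$ minimize $\widetilde\val$ on the box. Obtain $\dd^1$ by moving each coordinate that is not a grid point to an endpoint of its cell. Put
\[
h(t)=\ln\widetilde\val\big((1-t)\dd^0+t\dd^1\big),\qquad t\in[0,1].
\]
The moved coordinates of $\dd^0$ are interior to their pieces, so $h'(0)=0$.

Each effect function depends on one coordinate. By \eqref{e:cell}, the first and second $t$-derivatives of its logarithm are bounded in absolute value by $\kappa$ and $\kappa^2$. For the logarithm $h_i$ of a monomial, the bounds are $2n\kappa$ and $2n\kappa^2$. The second derivative of $\ln\sum_i\ee^{h_i}$ is a weighted mean of the $h_i''$ plus a weighted variance of the $h_i'$. Its absolute value is thus at most $6n^2\kappa^2$. Hence $|h''|\le12n^2\kappa^2$ and $h(1)\le h(0)+6n^2\kappa^2$. It follows that
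\[
\val(\dd^1)\le\ee^{6n^2\kappa^2+8n\kappa^2}\val^*\le\ee^{0.14\eps}\val^*.
\]
Algorithm~\ref{a:main} visits the grid point of $\dd^1$. With $\delta=\eps/50$, the call of \textsc{Local} loses a factor $\ee^{4\delta}$, and comparing estimates loses another $\ee^{4\delta}$. The total factor is $\ee^{0.3\eps}\le1+\eps$. The returned estimate is within a factor $\ee^{2\delta}\le1+\eps$.\qed

\section{Proof of Theorem~\ref{t:dist}}\label{a:dist}

Fix a state $s$ that sets $a$. We drop the index $a$ from $\alpha,\beta,X,\ell,u$, write $T_d=\alpha(d)+\beta(d)X$, and put $h=|S|+2$. Here $\poly$ denotes a polynomial in $\|\calN\|$.

\smallskip\noindent\textbf{Matrix form.}
Let $Q$ be the restriction of $\lambda(P-I)$ to $S_a\times S_a$. Every effect function of $s$ has the form $q(d)=\Ex[G(T_d)]$, where
\[
G(t)=\mathbf 1_s^\top\Big(\ee^{Qt}v_1+\int_0^t\ee^{Q\tau}v_2\,\mathrm d\tau\Big)=\mathbf 1_s^\top\ee^{Mt}v,\quad
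M=\begin{pmatrix}Q&v_2\\0&0\end{pmatrix},\quad v=\begin{pmatrix}v_1\\1\end{pmatrix}.
\]
The non-negative vectors $v_1,v_2$ are as follows.
\begin{itemize}
\item For $\Pi_s(\cdot)(s')$, take $v_1=P_a(\cdot,s')$. Take $v_2=\lambda P(\cdot,s')$ if $s'\notin S_a$, and $v_2=0$ otherwise.
\item For $\Theta_s$, take $v_1=0$ and let $v_2$ be the all-ones vector.
\item For $C_s$, take $v_1(i)=\sum_jP_a(i,j)\mathcal I_A(i,j)$ and $v_2(i)=\mathcal R(i)+\lambda\sum_jP(i,j)\mathcal I(i,j)$.
\end{itemize}
The matrix $M+\lambda I$ is non-negative, and
\begin{equation}\label{e:unif}
\ee^{Mt}=\ee^{-\lambda t}\sum\nolimits_j(M+\lambda I)^jt^j/j!\,.
\end{equation}
So we may delete all indices that lie on no path from $s$ to the support of $v$. If none remains, then $q\equiv0$. Otherwise the Perron root of $M+\lambda I$ is $\lambda-\rho$ for some $\rho\in[0,\lambda]$, since its diagonal blocks are $\lambda$ times substochastic matrices. Put $M'=M+\rho I$.

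\smallskip\noindent\textbf{Two estimates.}
We use two published facts about matrices of dimension at most $h$.
\begin{itemize}
\item Every eigenvalue $\mu$ of a non-negative matrix with Perron root $\mu_0$ satisfies $\mathrm{Re}\,\mu+|\mathrm{Im}\,\mu|\tan(\pi/h)\le\mu_0$. This is the Dmitriev--Dynkin bound; see~\cite{KS}.
\item If no eigenvalue of $Z$ has positive real part, then $\|\ee^Z\|_2\le(1+2\|Z\|_2)^h$. This follows from the Schur-form bound $\|\ee^Z\|_2\le\sum_{j<h}\|Z_0\|_2^j/j!$ of~\cite{VL}, where $Z_0$ is the strictly triangular part of a Schur form.
\end{itemize}
By the first fact, the eigenvalues of $M'$ satisfy $|\mathrm{Im}\,\mu|\le-h\,\mathrm{Re}\,\mu$. So $\mathrm{Re}(\mu\zeta)\le0$ for all $\zeta$ in the convex cone $\Sigma=\{\zeta:|\mathrm{Im}\,\zeta|\le\mathrm{Re}\,\zeta/h\}$. By the second fact,
\begin{equation}\label{e:up}
\|\ee^{M'\zeta}\|_2\le2^{\poly}(1+|\zeta|)^h\qquad(\zeta\in\Sigma).
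\end{equation}

Now let $2^{-\poly}\le\tau\le1/\lambda$ and $t\ge2\tau$. The non-negative matrix $\ee^{M'(t-2\tau)}$ has spectral radius $1$, so some entry $(i,j)$ is at least $1/h$. There are paths of length at most $h$ from $s$ to $i$ and from $j$ to the support of $v$. By \eqref{e:unif}, both $(\ee^{M'\tau})_{si}$ and $(\ee^{M'\tau}v)_j$ are at least $2^{-\poly}$. Therefore
\begin{equation}\label{e:lo}
\ee^{\rho t}G(t)\ge2^{-\poly}\qquad(t\ge2\tau).
\end{equation}

\smallskip\noindent\textbf{Assumption 1.}
The number $-\rho$ is the largest real root of the characteristic polynomial of $M$. So we can compute in polynomial time a rational $\sigma\ge0$ such that $\rho'=\sigma\ln2$ satisfies $0\le\rho-\rho'\le1/(1+\alpha(u))$. Put $w=-\sigma\alpha$. Since $\sigma\le2\lambda$, this function varies by at most $2\lambda(\alpha(u)-\alpha(\ell))$, as Theorem~\ref{t:main} requires. The function $\varphi=2^{-w}q$ extends to $\Sigma$ by
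\[
\varphi(\zeta)=\Ex\Big[\ee^{-(\rho-\rho')\alpha(\zeta)-\rho\beta(\zeta)X}\cdot\mathbf 1_s^\top\ee^{M'T_\zeta}v\Big].
\]
For $\zeta\in\Sigma$ we have $T_\zeta\in\Sigma$, and the first factor has modulus at most $1$. Also $\Ex(1+X)^h\le2^\poly$. By \eqref{e:up} and dominated convergence, $\varphi$ is holomorphic inside $\Sigma$, and $|\varphi(\zeta)|\le2^\poly$ for $|\zeta|\le2u$.

Let $x_0=1/(2+2\lambda\beta(u))$. The event $x_0\le X\le2x_0$ has probability at least $2^{-\poly}$. On this event, for $d\in[\ell,u]$, the first factor is at least $\ee^{-2}$, and $T_d\ge\alpha(\ell)+\beta(\ell)x_0\ge2^{-\poly}$. So \eqref{e:lo} gives $\varphi(d)\ge2^{-\poly}$.

\smallskip\noindent\textbf{Evaluation.}
We show that $\varphi(d)$ is computable up to $2^{-b}$ for rational $d\in[\ell,u]$. In this paragraph, polynomials may also depend on $b$ and on the length of $d$.

Suppose that $\|Z\|$ and all $\|\ee^{Zt}\|$ with $0\le t\le1$ are at most $2^\poly$. Then $\ee^Z$ can be approximated in polynomial time. One applies the Taylor series to $Z/2^j$, with $j$ polynomial, and squares $j$ times with rounding. Each squaring multiplies the error by at most $2^\poly$. By \eqref{e:up}, this applies to the first exponential in
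\[
\varphi(d)=\mathbf 1_s^\top\ee^{(M+\rho'I)\alpha(d)}\;\Ex\big[\ee^{ZX}\big]\,v,\qquad Z=\beta(d)M .
\]
By \eqref{e:up} and the exponential tail of $X$, the expectation may be truncated to $[0,R]$ with a polynomially large integer $R$. For uniform $X$ we take $R=1$. On $[0,R]$, replace the density by a Taylor polynomial of polynomial degree. It remains to compute the integrals $\int_0^R\ee^{Zx}(R-x)^j/j!\,\mathrm dx$. They are blocks of $\ee^{R\hat Z}$, where $\hat Z$ has diagonal blocks $Z,0,\dots,0$ and identity blocks directly above the diagonal~\cite{VL2}. For $t\le R$, each non-zero block of $\ee^{t\hat Z}$ is $\ee^{tZ}$, such an integral over $[0,t]$, or $t^jI/j!$. All are bounded by $2^\poly$, so the same procedure applies.

\smallskip\noindent\textbf{Assumption 2.}
Divide $[\ell,u]$ at the points $\ell(1+\frac1{16h})^i$. This gives polynomially many intervals. For an interval with left endpoint $x$, the disc of radius $x/(2h)$ around $x$ lies inside $\Sigma$ and has $|\zeta|\le2u$. By Cauchy's estimate, $|\varphi^{(N)}|/N!\le2^\poly(7x/(16h))^{-N}$ on the interval, whose length is at most $x/(16h)$. Interpolation at $N$ equidistant nodes therefore has error at most $2^\poly7^{-N}$. Errors in the node values are amplified by at most $N^{N+1}$. So $N=b+\poly$ nodes, evaluated to polynomially many bits, suffice. If $\ell=u$, one evaluation suffices.\qed

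\section{Proof of Theorem~\ref{t:low}}\label{a:low}

Take a CNF formula with $M$ clauses and, after padding, $k\nu$ variables indexed by pairs $(i,j)$ with $i\le k$ and $j\le\nu$. For $x\in[\frac14,\frac34]^k$, put
\[
t_{i,1}=4x_i-2,\qquad t_{i,j+1}=1-2|t_{i,j}| .
\]
A literal on $(i,j)$ with sign $\sigma\in\{1,-1\}$ \emph{holds at $x$} if $\sigma t_{i,j}>0$. If the formula is unsatisfiable, then at every $x$ some clause has no literal that holds.

Conversely, an assignment $(\sigma_{i,j})$ has a \emph{code} $x$, defined by $t_{i,\nu+1}=0$ and $t_{i,j}=\sigma_{i,j}(1-t_{i,j+1})/2$. By downward induction, $t_{i,j}$ is a non-zero multiple of $2^{j-\nu-1}$ in $(-1,1)$ with sign $\sigma_{i,j}$.

In both constructions $\lambda=1$, and unreachable states are deleted. A \emph{private} alarm is enabled in just one state, and so is localized.

\subsection{Dirac alarms}

\noindent\textbf{A circuit.}
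Let $B$ be an even integer chosen below, and let $C=2^{\nu+2}B$. The non-localized timeouts are $d_i=Cx_i\in[C/4,3C/4]$, and we write $D=\sum_id_i$. The numbers $g_{i,j}=2^{\nu+1-j}B\,t_{i,j}$ satisfy $g_{i,1}=d_i-C/2$ and
\[
g_{i,j+1}=\min(g_{i,j},-g_{i,j})+2^{\nu-j}B,\qquad -g_{i,j+1}=\max(g_{i,j},-g_{i,j})-2^{\nu-j}B .
\]
Let $\Phi$ be the minimum over the clauses of the maximum of $\sigma g_{i,j}$ over their literals. At the code of a satisfying assignment, $\Phi\ge B$. If there is no such assignment, $\Phi\le0$ everywhere.

Thus $\Phi-B/2$ is computed from the inputs $\pm d_i$ by a polynomial-size circuit with gates $\min(g',g'')+c$ and $\max(g',g'')+c$, where $|c|\le C/2$. Allowing $g'=g''$, we make it layered, with the inputs in layer $0$ and the output in layer $H$. The depth $H$ does not depend on $B$. Put $B=2(H+k+5)$ and $U=3(k+H)C$.

\smallskip\noindent\textbf{Gadgets.}
There are two special off states, $\mathit{acc}$ and $\mathit{rej}$. A \emph{test of length $y$} is a state with a timeout $y$, either fixed and private or one of the $d_i$. Its alarm transition, taken with probability $\ee^{-y}$, proceeds. Its delay transition is a failure and leads to $\mathit{rej}$ unless stated otherwise.

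A \emph{switch} consists of two states whose delay transitions lead to each other. The entry state has a private timeout $y\in[1,2U]$, which leads to the first exit. The other state has the private fixed timeout $U$, which leads to the second exit. For $y=1$ the second exit has probability at most $\ee^{1-U}$. For $y=2U$ the first exit has probability at most $\ee^{-U}$. The expected time in a switch is at most $2\ee^U$.

The input $\pm d_i$ becomes a chain of $k\pm1$ tests of total length $D\pm d_i$ that ends in $\mathit{acc}$. A gate becomes a test of length $C+c$, followed by a branching to the gadgets of $g'$ and $g''$. The branching is a fair coin in an off state for $\min$, and a switch for $\max$.

Fix the $d_i$. Let $A_g$ be the least probability, over the switch parameters, of reaching $\mathit{acc}$ before $\mathit{rej}$ from the gadget of $g$. These minima are attained simultaneously, as the circuit is acyclic. We identify a gate with its value and claim that, in layer $j$,
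\begin{equation}\label{e:gate}
2^{-j}\le A_g\,\ee^{g+D+jC}\le2^j .
\end{equation}
For inputs this is an equality. A fair coin yields a probability between $\frac12\max(A_{g'},A_{g''})$ and $\max(A_{g'},A_{g''})$, which gives the step for $\min$. An optimal switch yields $\min(A_{g'},A_{g''})$ plus at most $\ee^{1-U}$. By induction, this minimum is at least $2^{-H}\ee^{-2(k+H)C}\ge\ee^{1-U}$, which gives the step for $\max$.

\smallskip\noindent\textbf{The mean-payoff.}
From $\mathit{rej}$ the run moves to a test of length $2U$ and, on success, to the output gadget. From $\mathit{acc}$ it moves to a chain of tests of lengths $2U+HC,d_1,\dots,d_k$. Failures in this chain return to $\mathit{acc}$, and its completion leads to $\mathit{rej}$. The state $\mathit{acc}$ and this chain have cost rate $1$, and all other costs are zero. The model is strongly connected.

Each of these two retry loops, of total test length $y$, needs $\ee^y$ attempts on average. Its expected duration thus lies in $[\ee^y,(k+2)\ee^y]$. A pass through the circuit takes expected time at most $H(1+2\ee^U)+k+1\le\ee^{2U}$. Let $T_0$ and $T_1$ be the expected times spent at cost rates $0$ and $1$ between two entries into the output gadget. The mean-payoff is $T_1/(T_0+T_1)$. By \eqref{e:gate},
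\[
\frac{2^{-H}\ee^{B/2-\Phi}}{k+3}\ \le\ \frac{T_1}{T_0}\ \le\ (k+2)\,2^H\ee^{B/2-\Phi}.
\]
The left bound holds for all switch parameters, and the right bound for those attaining the minima $A_g$. We have $\ee^{B/2}\ge4(k+3)2^H$. So $\val^*\le1/4$ if the formula is satisfiable, and $\val^*\ge3/4$ otherwise.

The reduction is polynomial, and $\Lambda=2^{\nu+1}B$. The running time excluded in~(a) would decide satisfiability in time $2^{(1-\eta/k)k\nu}$ times a polynomial.\qed

\subsection{Exponential alarms}

We build an acyclic system in which each state represents the expected total transition cost from that state on. Off states implement averages and the addition of non-negative constants. For now, assume that exact minima are available too.

The $i$-th non-localized alarm has mean $d_i\in[1/3,3]$. It beats the delay transition with probability $x_i=1/(1+d_i)\in[\frac14,\frac34]$. Successive races are independent, by memorylessness. Two races therefore implement
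\[
4(1-x_i)^2+12x_i^2=(t_{i,1}+1)^2+3,\qquad 12(1-x_i)^2+4x_i^2=(t_{i,1}-1)^2+3 .
\]
Put $c_1=3$, $c_{j+1}=c_j+4^{1-j}$ and $P^\pm_j=4^{1-j}(t_{i,j}\pm1)^2+c_j$. We have just implemented $P_1^\pm$, and substitution gives
\[
P^+_{j+1}=\min(P^+_j,P^-_j)+4^{1-j},\qquad P^-_{j+1}=\tfrac12(P^+_j+P^-_j).
\]
The final average $\frac12(P^+_{\nu+1}+P^-_{\nu+1})$ equals $4^{-\nu}t_{i,\nu+1}^2+c^*$, where $c^*=c_{\nu+2}\in[4,5]$.

For a literal on $(i,j)$ with sign $\sigma$, take a copy of this chain in which the minimum at step $j$ is replaced by $P_j^{-\sigma}$. The identities remain valid with $t_{i,j+1}=1-2\sigma t_{i,j}$ at that step. If the literal holds, nothing changes. Otherwise the modified $t_{i,j+1}$ is at least $1$, and all later terms have absolute value at least~$1$. So the value of the copy is always at least $c^*$. It equals $c^*$ at codes where the literal holds, and it is at least $c^*+4^{-\nu}$ wherever the literal does not hold.

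Take the minimum over the literals of each clause, and then the average over the clauses. With $\gamma=4^{-\nu}/M$, the least value over $x$ is $c^*$ if the formula is satisfiable, and at least $c^*+\gamma$ otherwise.

Let $H$ bound the number of states on a path, and put $T=280H/\gamma$. Implement each binary minimum by a race between a delay transition and a private exponential alarm with mean in $[1/T,T]$. Either outcome can be given probability at least $1-1/T$. Every path costs less than $14$, so the least expected cost grows by at most $14H/T$.

Finally, let all paths end in an off state that restarts the system with probability $1/T$ per delay transition and otherwise loops. Multiply all costs by $T$. The model is strongly connected, and the expected time between restarts lies in $[T,T+H]$. Hence $\val^*$ is within $28H/T=\gamma/10$ of the least value above. An approximation within a factor $1+\eps$, where $\eps=\gamma/100$, thus decides satisfiability.

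The reduction is polynomial, and $1/\eps=100M4^\nu$. The running time excluded in~(b) would decide satisfiability in time $2^{(1-2\eta/k)k\nu}$ times a polynomial.\qed

\end{document}
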